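# ROUGH SEPARATION AND ITS CONSEQUENCES FOR POLYTOPES OF CHVÁTAL RANK ONE

Claude

*Autonomous unpublished manuscript*

The ellipsoid method optimizes over a polytope if violated inequalities can be detected, however small the violation. We consider integral polytopes in $\mathbf R^n$ whose vertices and integral constraint vectors have entries at most $T\ge n$ in absolute value. We show that it suffices to detect violations of size at least 1, provided that one maximal chain of faces is known. The algorithm is randomized and never errs. Its expected running time is $T^{O(\log n)}$ times a polynomial in the length of the input.

Consequently, integer packing and covering problems with polynomially bounded coefficients and variables can be solved in expected quasi-polynomial time, whenever the linear relaxation has Chvátal rank one and a polynomial separation algorithm. In contrast, packing problems of rank two, and problems of rank one without the chain of faces, are at least as hard as a lattice decoding problem.

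## 0. Introduction

Grötschel, Lovász and Schrijver [1981] showed how to turn polyhedral theorems into algorithms. Their method needs a system of inequalities describing the convex hull of the feasible solutions, and a subroutine which finds a violated inequality. For matchings, the system is due to Edmonds [1965] and the subroutine to Padberg and Rao [1982]. The subroutine has to be invented anew for each problem. In this paper we ask when the polyhedral theorem alone is enough.

Many polyhedral theorems have the following form. For a polytope $L\subseteq\mathbf R^n$, let $L_I$ be the convex hull of its integral points, and let

$$L'=\{x\mid c^Tx\le\lfloor\max\nolimits_{y\in L}c^Ty\rfloor\ \text{ for all } c\in\mathbf Z^n\},\tag{1}$$

with $\emptyset'=\emptyset$. The *Chvátal rank* of $L$ is the number of times this operation must be applied to reach $L_I$ (Chvátal [1973], Schrijver [1980]). Rank zero is covered by the ellipsoid method. Edmonds' theorem says that the degree constraints for matchings have rank at most one.

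No general separation subroutine can be expected here, since the separation problem for $L'$ is NP-hard (Eisenbrand [1999]). On the other hand, if $L'=L_I$ is promised, integer feasibility belongs to NP $\cap$ co-NP (Boyd and Pulleyblank [2009]). Cornuéjols, Lee and Li [2020] studied whether it is then polynomially solvable, and settled several special cases. Approximation results for closures of covering problems are due to Bienstock and Zuckerberg [2006]. We know of no published subexponential exact algorithm for rank one, even for packing problems with 0–1 matrices. For general integer programs, Reis and Rothvoss [2023] obtained the bound $(\log n)^{O(n)}$.

Grötschel, Lovász and Schrijver raised a similar question in Chapter 4 of their paper: does the $\mathbf Q_+$-max flow-min cut property of a clutter by itself imply polynomial solvability?

In both situations it is easy to separate a point which violates an inequality by a full unit, and only the fractional violations are difficult. Our main theorem, formulated in Chapter 1, says that such *rough separation* suffices for exact optimization in expected quasi-polynomial time. It assumes that the polytope is integral, that its vertices and constraint vectors have polynomially bounded entries, and that one maximal chain of faces is known. For packing and covering problems such a chain is always at hand.

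Chapter 2 collects the tools. In Chapter 3 we show that rough separation determines the structure of the polytope between any two nested faces of nearly equal dimension. In Chapter 4 we reduce a problem of dimension $D$ to polynomially many problems of dimension at most $3D/4$, by following a randomly placed path which meets only faces of middle dimension. Chapter 5 contains the applications to Chvátal rank one and to clutters.

Chapter 6 shows the limits of the theorem. The tolerance cannot be enlarged. Moreover, removing the chain of faces, or passing from rank one to rank two, would give a quasi-polynomial algorithm for a lattice decoding problem on which cryptographic systems are based.

The result falls short of polynomial time, and it uses randomization. Thus the question on clutters, as originally posed, remains open. The algorithm is not meant for practical use.

Several ingredients are borrowed. The outer iteration is a nearest point method in the manner of Wolfe [1976], and its truncation of large coefficients is related to the local oracle of Garber and Hazan [2016]. The regularized linear program in Chapter 4 is of the type studied by Rockafellar [1976]. Random right hand sides were used to control a path on a polytope by Kelner and Spielman [2006].

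## 1. Rough separation: the problems and the main result

Let $T\ge n\ge2$ be integers. A *$T$-polytope* is a non-empty polytope $P\subseteq\mathbf R^n$, together with a finite system $\Sigma$ of inequalities whose solution set is $P$, such that:

(1) the vertices of $P$ are integral and lie in $[-T,T]^n$;

(2) every inequality $a^Tx\le b$ of $\Sigma$ has $a\in\mathbf Z^n\cap[-T,T]^n$ and $b\in\mathbf Z$.

Our algorithms know $n$ and $T$. They do not know $\Sigma$, which may be exponentially large. We consider three problems.

(3) *Strong optimization problem:* given $c\in\mathbf Q^n$, find a vertex of $P$ maximizing $c^Tx$.

(4) *Strong separation problem:* given $y\in\mathbf Q^n$, assert that $y\in P$, or find $c\in\mathbf Q^n$ with $c^Ty>\max\{c^Tx\mid x\in P\}$.

(5) *Rough separation problem:* given $y\in\mathbf Q^n$, either (i) assert that $a^Ty<b+1$ for every inequality $a^Tx\le b$ of $\Sigma$, or (ii) find a vector $c$ as in (4).

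If both answers in (5) are correct, either may be given. For integral $y$, the answer decides whether $y\in P$. As usual, the answers of an oracle are assumed to have length polynomial in $T$ and in the length of the question.

A *flag* of $P$ is a chain of faces $F_0\subset F_1\subset\dots\subset F_d=P$ with $\dim F_i=i$. It is specified by rational equations for the affine hulls of its members.

**(1.1) Theorem.** *There is a randomized algorithm which, given a rough separation oracle and a flag for a $T$-polytope $P\subseteq\mathbf R^n$, solves the strong separation and strong optimization problems for $P$. Its answer is always correct. Its expected running time, counting oracle calls, is $T^{O(\log n)}$ times a polynomial in the length of the input.*

The objective function is encoded in binary and need not be small.

Call $P\subseteq\mathbf R^n_+$ *down-closed* if $0\le y\le x\in P$ implies $y\in P$.

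**(1.2) Corollary.** *The flag need not be given if $P$ is down-closed, or if $u-P$ is down-closed for a given integral vector $u$ with $P\subseteq[0,u]\subseteq[0,T]^n$.*

**Proof.** The second case reduces to the first by the substitution $x\mapsto u-x$. In the first case, use the oracle to find the unit vectors which belong to $P$, say $e_1,\dots,e_d$. All other coordinates vanish on $P$. The sets $P\cap\operatorname{lin}\{e_1,\dots,e_i\}$, for $i=0,\dots,d$, form a flag. ∎

## 2. Cones and their faces

We write $\|x\|$ for the euclidean norm and $\operatorname{lin}X$ for the linear hull of $X$. Faces of cones are always specified by their linear hulls, in reduced echelon form. The *dual* of a cone $C$ is

$$C^*=\{y\in\operatorname{lin}C\mid y^Tx\ge0\text{ for all }x\in C\}.$$

An *extreme vector* is a non-zero vector on an extreme ray. The extreme vectors of $C^*$ are the *facet normals* of $C$. A rational vector is *normalized* if its norm lies in $[1,2]$. We normalize a vector by dividing the primitive integral vector in its direction by a power of 2.

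We use two known results.

**(2.1) Theorem** (Grötschel, Lovász and Schrijver [1988]). *Let a rational polyhedron be given by a strong separation oracle and a bound on the encoding length of the inequalities in some system describing it. The following can be done in oracle-polynomial time.*

(a) *Find a point of the polyhedron or conclude that it is empty, and optimize a linear function over it.*

*If the polyhedron is a cone $C$, the same holds for the following tasks.*

(b) *Given $x\in C$, find the smallest face containing $x$, and a maximal chain of faces through this face.*

(c) *For $C^*$, and also for $C$ if it is pointed: find a basis of the linear hull consisting of extreme vectors, and write a given point of the cone as a non-negative combination of linearly independent extreme vectors.*

(d) *Minimize a strictly convex rational quadratic function over $C$.*

Parts (a)–(c) follow from Sections 6.4 and 6.5 of that book. The chain in (b) is obtained by repeatedly passing to a facet, in the face itself and in the corresponding face of $C^*$. For (d), the minimizer solves a linear system formed from the data and the tight inequalities, so it has polynomial length. One approximates it by the ellipsoid method (Section 4.3 of the book) and rounds by continued fractions.

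**(2.2) Theorem** (Frank and Tardos [1987]). *Given $x\in\mathbf Q^N$ and a positive integer $M$, one can find in polynomial time a vector $\bar x\in\mathbf Z^N$, of length polynomial in $N$ and $\log M$, such that $\alpha^Tx$ and $\alpha^T\bar x$ have the same sign for all $\alpha\in\mathbf Z^N$ with $\|\alpha\|_1\le M$.*

Let $R$ be a positive integer. A pointed rational cone $C$ is called *$R$-tame* if there are finite sets $U$ and $W$ of non-zero vectors, generating $C$ and $C^*$ respectively, such that

$$\|u\|\le R,\qquad\|w\|\le R,\qquad w^Tu\in\mathbf Z\qquad(u\in U,\ w\in W).\tag{1}$$

Then $C^*$ is $R$-tame as well. The sets $U$ and $W$ are used only in the analysis.

For a face $F$ of $C$, let $F^\diamond$ be the face of $C^*$ consisting of the vectors orthogonal to $F$. This is a bijection between the faces of the two cones, and $\dim F+\dim F^\diamond=\dim C$.

**(2.3) Lemma.** *Let $C$ be an $R$-tame cone of dimension $D\ge1$.*

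(a) *$C$ has at most $(2DR^2)^D$ faces.*

(b) *Let $x=\sum\lambda_uu$ be a non-negative combination of normalized extreme vectors of $C$. Then $\lambda_u\le R^2\|x\|$ for each $u$.*

(c) *For $x$ as in (b) and $\lambda>0$, let $F$ be the smallest face containing all $u$ with $\lambda_u\ge\lambda$. Then $w^Tx\ge\lambda/R$ for each $w\in W$ not orthogonal to $F$.*

**Proof.** (a) For each face, choose a basis of its linear hull from the members of $U$ in that face. The sum $p$ of this basis lies in the relative interior of the face, and so determines the face. Fix linearly independent $w_1,\dots,w_D\in W$. Then $p$ is determined by the integers $w_i^Tp$, which lie between $0$ and $DR^2$.

(b) A normalized extreme vector $u$ equals $su_0$ with $u_0\in U$ and $s\ge1/R$. So for $w\in W$, either $w^Tu=0$ or $w^Tu\ge1/R$. As $C$ is pointed, the latter holds for some $w$. Then $\lambda_u/R\le w^Tx\le R\|x\|$.

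(c) If $w$ is orthogonal to all $u$ with $\lambda_u\ge\lambda$, then it is orthogonal to $F$. Otherwise one of these vectors contributes at least $\lambda/R$ to $w^Tx$. ∎

Now let $P$ be a $T$-polytope. Put $N=n+1$ and $R=2nT^2$. Let $K\subseteq\mathbf R^N$ be the cone generated by the vectors $(v,1)$, where $v$ is a vertex of $P$.

The inequalities of $\Sigma$ which are nowhere tight on $P$ may be discarded, and the others have $|b|\le nT^2$. Let $\mathcal A$ consist of the vectors $(-a,b)$ for these remaining inequalities, together with $(0,1)$. Then

$$K=\{x\mid\alpha^Tx\ge0\text{ for all }\alpha\in\mathcal A\}.$$

The generators of $K$ and the members of $\mathcal A$ are integral vectors of norm at most $R$.

For faces $F\subseteq F'$ of $K$ we have

$$F'+\operatorname{lin}F=\{x\in\operatorname{lin}F'\mid\alpha^Tx\ge0\text{ for all }\alpha\in\mathcal A\text{ orthogonal to }F\}.\tag{2}$$

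Indeed, a point of the right hand side is moved into $F'$ by adding a large multiple of a relative interior point of $F$.

Let $E=\operatorname{lin}F'\cap(\operatorname{lin}F)^\perp$. We denote by $F'/F$ the intersection of the cone (2) with $E$, which is also the orthogonal projection of $F'$ onto $E$. It is a pointed cone spanning $E$. Its faces correspond to the faces of $K$ between $F$ and $F'$.

**(2.4) Lemma.** *Every cone $F'/F$ is $R$-tame.*

**Proof.** Let $U$ consist of the non-zero projections onto $E$ of the generators $(v,1)\in F'$. Let $W$ consist of the non-zero projections of the vectors $\alpha$ occurring in (2). These sets generate the cone and its dual. Projection does not increase norms. It preserves the inner products in question, because $(v,1)\in\operatorname{lin}F'$ and $\alpha\perp\operatorname{lin}F$. ∎

The linear hull of each face of $K$ is spanned by integral vectors of norm at most $R$. Hence the faces, normalized extreme vectors and normalized facet normals of all the cones $F'/F$ have encoding length bounded by one polynomial in $n$ and $\log T$.

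## 3. Cones of bounded dimension

This is the only chapter in which the rough separation oracle is used. The underlying observation is that an integer larger than $-1$ is non-negative.

**(3.1) Lemma.** *Given a rational affine subspace $A\subseteq\mathbf R^n$, one can in oracle-polynomial time either conclude that $P\cap A=\emptyset$, or find $y\in A$ with $\alpha^T(y,1)>-1$ for all $\alpha\in\mathcal A$.*

**Proof.** Run the algorithm (2.1)(a) for $P\cap A$, answering its questions as follows. A point outside $A$ is separated by an equation of $A$. A point $y\in A$ is passed to the rough separation oracle. On answer (i) we stop and output $y$. On answer (ii) we pass the separating vector on.

Until we stop, all answers are those of a strong separation oracle for $P\cap A$. So if we never stop, the algorithm correctly reports that $P\cap A$ is empty, or it finds a point of $P\cap A$. Such a point also has the required property. ∎

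**(3.2) Lemma.** *Given faces $F\subseteq F'$ of $K$ with $\dim F'-\dim F\le11$, one can list a set of generators of $F'/F$ in time $T^{O(1)}$.*

**Proof.** Let $E,U,W$ be as in Lemma (2.4). Let $\Lambda$ be the orthogonal projection of $\mathbf Z^N\cap\operatorname{lin}F'$ onto $E$. This is a lattice containing $U$, and a basis for it can be computed by means of the Hermite normal form.

The members of $W$ span $E$ and take integral values on $\Lambda$. Hence every non-zero vector of $\Lambda$ has norm at least $1/R$. Since the dimension is bounded, the vectors of $\Lambda$ of norm at most $R$ have coefficients $O(R^2)$ in a reduced basis (Lenstra, Lenstra and Lovász [1982]). So they can be listed in time $T^{O(1)}$.

For each such vector $m$, apply Lemma (3.1) to

$$A_m=\{y\mid(y,1)\in m+\operatorname{lin}F\},$$

and keep $m$ if a point $y$ is found. Every $m\in U$ is kept, since $A_m$ then contains a vertex of $P$.

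Conversely, let $m$ be kept, and let $\alpha\in\mathcal A$ be orthogonal to $F$. Then $\alpha$ is constant on $m+\operatorname{lin}F$. This set contains an integral vector, and it contains $(y,1)$. So $\alpha^Tm$ is an integer larger than $-1$. By (2) of Chapter 2, $m\in F'/F$.

Thus the vectors kept generate exactly $F'/F$. ∎

## 4. Reduction of the dimension

In the next three lemmas, $C\subseteq\mathbf R^N$ is an $R$-tame cone of dimension $D\ge12$, and a maximal chain of its faces is given.

We allow the following *subroutine*. Let $F_1\subseteq F_2$ be faces of $C$ with $\dim F_2-\dim F_1\le3D/4$. If a maximal chain of faces from $F_1$ to $F_2$ is known, the subroutine solves the strong separation problem for $F_2+\operatorname{lin}F_1$. All the tasks of Theorem (2.1) can then be performed for this cone.

An algorithm is called *fast* if its answer is always correct, and if the lengths of its numbers and its expected number of steps are polynomially bounded. The bounds may depend on $N$, $R$, the parameter $1/\eta$ below, and the length of the rational data. These data include a bound on the length of the inequalities describing $C$. A subroutine call counts as one step.

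Let $G$ be the face of dimension $k=\lfloor D/2\rfloor$ in the given chain. Put $A=\operatorname{lin}G$, and let $B=\operatorname{lin}G^\diamond$ be its orthogonal complement in $\operatorname{lin}C$. We write $x=x_A+x_B$ for the corresponding decomposition.

We first describe the idea. Suppose that $e^Tz>0$. Then either $z\notin C$, or some extreme vector of $C$ has positive inner product with $e$. To exhibit one of these alternatives, we solve a parametric linear program over the section $\{x\in C\mid x_A=b\}$. This program has about $D/2$ equations. So for random data its solutions lie in faces of dimension about $D/2$, and the subroutine applies both below and above such a face. A small quadratic term makes the solution move slowly with the parameter.

**(4.1) Lemma.** *Let $z\in B$ and $e\in\operatorname{lin}C$ be rational vectors of norm at most 1, with $e^Tz\ge\eta>0$. There is a fast algorithm which finds either*

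(i) *a facet normal $w$ of $C$ with $w^Tz<0$, or*

(ii) *an extreme vector $u$ of $C$ with $e^Tu\ge\gamma\|u\|$,*

*where $\gamma>0$ and $1/\gamma$ is bounded by a polynomial in $D$, $R$ and $1/\eta$.*

**Proof.** (I) *The random choice.* Use the subroutine for $G$ and for $C+A$ to find bases of $A$ and $B$ consisting of normalized extreme vectors of $G$ and $G^\diamond$, respectively. Let $g$ and $h$ be the sums of these two bases.

Also choose normalized orthogonal bases $f_1,\dots,f_k$ of $A$ and $f_{k+1},\dots,f_D$ of $B$. Put $H=(36D^2R^2)^8$. Draw $\xi_1,\dots,\xi_D$ independently and uniformly from $\{1,\dots,H\}$, and set

$$b=R^2(2DH+1)\,g+\sum_{i\le k}\xi_if_i,\qquad c=R^2(2DH+1)\,h+\sum_{i>k}\xi_if_i.$$

The two random sums have norm at most $2DH$. Hence Lemma (2.3)(c), applied to $C$ and to $C^*$, gives

$$b+v\in C\quad(v\in A,\ \|v\|\le1),\qquad c+v\in C^*\quad(v\in B,\ \|v\|\le1).\tag{1}$$

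Call the choice *good* if the following two conditions hold.

(2) For each face $F$ of $C$ with $\dim F\le D/4$, the distance of $b$ from the subspace $(\operatorname{lin}F)_A$ exceeds $1/4$.

(3) For each face $F$ of $C^*$ with $\dim F\le D/4$, the distance of $c$ from the subspace $(\operatorname{lin}F)_B+\mathbf Re_B$ exceeds $1/4$.

Consider one of these subspaces. Its dimension $s$ is at most $D/4+1$. The random vector in question has at least $H^k$ equally likely values. These have mutual distances at least 1 and lie in a ball of radius $2DH$.

The values within distance $1/4$ of the subspace have projections onto it which are at least $1/2$ apart. Comparing volumes, we see that there are at most $(8DH+1)^s\le(9DH)^s$ of them. Moreover $k-s\ge D/4-3/2\ge D/8$. By Lemma (2.3)(a), the choice therefore fails to be good with probability at most

$$2\,(2DR^2)^D(9D)^DH^{-D/8}=2^{1-D}<\tfrac12.$$

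(II) *The path.* Let $M$ be the least integer with $M\ge\|b\|$ and $M\ge\|c\|$. Put

$$t_1=\lceil2M/\eta\rceil,\qquad X=3Mt_1,\qquad\varepsilon=\frac1{16t_1X},\qquad\tau=\frac{\varepsilon}{32DR^2}.$$

The numbers $M$, $t_1$, $X$, $1/\varepsilon$ and $1/\tau$ are integers bounded by a polynomial in $D$, $R$ and $1/\eta$.

For $0\le t\le t_1$, let $x=x(t)$ be the point of $C$ minimizing

$$\frac1{2\varepsilon}\|x_A-b\|^2+\frac\varepsilon2\|x_B\|^2+(c-te_B)^Tx_B.\tag{4}$$

Let $y=y(t)$ be the gradient of (4) at this point. The pair $(x,y)$ is characterized by

$$x\in C,\quad y\in C^*,\quad x^Ty=0,\quad x_A=b+\varepsilon y_A,\quad y_B=c-te_B+\varepsilon x_B.\tag{5}$$

In particular, $x(0)=b$ and $y(0)=c$.

Let $\Delta$ denote the difference between the values at two parameters. The first three conditions in (5) give $\Delta x^T\Delta y\le0$, that is,

$$\varepsilon^{-1}\|\Delta x_A\|^2+\varepsilon\|\Delta x_B\|^2\le\Delta t\cdot e_B^T\Delta x_B.$$

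Since $\varepsilon\le1$, it follows that

$$\|\Delta x\|\le|\Delta t|/\varepsilon.\tag{6}$$

The same argument proves (6) for the minimizers of (4) over any closed convex cone in $\operatorname{lin}C$.

By (1) we have $b^Ty_A\ge\|y_A\|$ and $c^Tx_B\ge\|x_B\|$. Substituting the last two equations of (5) in $x^Ty=0$, we obtain

$$\|y_A\|+\|x_B\|\le t\,e_B^Tx_B.\tag{7}$$

We shall compute $x(t)$ for $t=0,\tau,2\tau,\dots$, and stop as soon as $t=t_1$ or $\|x_B\|>X$. By (6), all points visited have $\|x_B\|\le2X$. By (7), they have $\|y_A\|\le2t_1X$. So at all these points

$$\|x_A-b\|\le\tfrac18,\qquad\|y_B+te_B-c\|\le\tfrac18.\tag{8}$$

(III) *One step.* Together with $x=x(t)$ we maintain the smallest face $F$ containing $x$, and a maximal chain of faces of $C$ through $F$. For $t=0$ we have $F=G$, by (1), and we use the given chain.

If $\dim F\ge3D/4$, we abandon the attempt. This cannot happen for a good choice. Indeed, $y\in F^\diamond$, so (3) and (8) give $\dim F^\diamond>D/4$.

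Otherwise the subroutine applies to $F$. Write

$$x=\sum\lambda_uu\tag{9}$$

as a non-negative combination of at most $D$ normalized extreme vectors. Let $x^-$ be the sum of the terms with $\lambda_u\ge1/(16D)$. Find the smallest face $F^-$ containing $x^-$, and replace the part of our chain below $F$ by a maximal chain through $F^-$.

If $\dim F^-\le D/4$, we abandon the attempt. This too is impossible for a good choice. We have $\|x-x^-\|\le1/8$, so $\|b-x^-_A\|\le1/4$ by (8), and (2) applies.

Unless we have reached the last point of the path, use the subroutine for the cone $\hat C=C+\operatorname{lin}F^-$ to find the minimizer $\hat x$ of (4) over $\hat C$, for the parameter $t+\tau$. We claim that $\hat x=x(t+\tau)$.

Since $y$ is orthogonal to $F^-$, it lies in $\hat C^*$. So $x$ is the minimizer over $\hat C$ for the parameter $t$, and (6) gives $\|\hat x-x\|\le1/(32DR^2)$. If $w\in W$ is orthogonal to $F^-$, then $w^T\hat x\ge0$ because $\hat x\in\hat C$. For every other $w\in W$, Lemma (2.3)(c) gives

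$$w^T\hat x\ge\frac1{16DR}-\frac1{32DR}>0.\tag{10}$$

Hence $\hat x\in C$, which proves the claim.

By (10), the smallest face $\hat F$ of $C$ containing $\hat x$ includes $F^-$. So (2.1)(b), applied to $\hat C$, yields $\hat F$ and a maximal chain from $F^-$ to $C$ through $\hat F$. We join this to the part of the old chain below $F^-$. This completes the step.

(IV) *The output.* Suppose that we stop with $\|x_B\|>X$. By (7) and (8),

$$e^Tx\ge\|x_B\|/t_1-\|x_A\|\ge3M-M-\tfrac18\ge1.$$

Also $\|x\|\le3X$. So in (9) we have $\sum\lambda_u\|u\|\le6DR^2X$, by Lemma (2.3)(b). Hence one of the vectors $u$ in (9) satisfies (ii) with $\gamma=1/(6DR^2X)$.

Otherwise we stop with $t=t_1$. Since $z\in B$, (8) gives

$$y^Tz=y_B^Tz\le M-t_1\eta+\tfrac18<0.$$

Decompose $y$ into extreme vectors of $\hat C^*=(F^-)^\diamond$. These are facet normals of $C$, and one of them satisfies (i).

An attempt has at most $t_1/\tau$ steps. If it is not abandoned, its output is correct, whether or not the choice was good. If it is abandoned, we start again with new random numbers. The expected number of attempts is at most 2. ∎

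Next we remove the assumption that $z\in B$.

**(4.2) Lemma.** *Let $z,e\in\operatorname{lin}C$ be rational vectors with $e^Tz\ge\eta\|e\|\|z\|>0$. There is a fast algorithm which finds either a facet normal $w$ of $C$ with $w^Tz<0$, or an extreme vector $u$ of $C$ with $e^Tu\ge\gamma\|e\|\|u\|$. Here $\gamma>0$, and $1/\gamma$ is bounded by a polynomial in $D$, $R$ and $1/\eta$.*

**Proof.** Normalize $z$ and $e$. Using the subroutine, find $g$ as in the previous proof and a normalized vector $q\in(C+A)\cap B$. By Lemma (2.3)(c), the vector $p=q+2R^2g$ belongs to $C$. Its norm is at most $3DR^2$.

Let $\sigma=\eta/(6DR^2)$. The $B$-components of $z$ and $z+\sigma p$ differ by $\sigma q$, so one of them has norm at least $\sigma/2$. A facet normal which is negative on $z+\sigma p$ is negative on $z$. So, replacing $z$ by $z+\sigma p$ if necessary, we may assume that

$$\|z\|\le3,\qquad\|z_B\|\ge\sigma/2,\qquad e^Tz\ge\eta/2.$$

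Define a linear map of $\operatorname{lin}C$ by

$$Sx=x-\frac{z_B^Tx}{\|z_B\|^2}\,z_A.$$

It fixes $A$ pointwise and maps $z$ to $z_B$. Its inverse is obtained by changing the minus sign to a plus sign. Both maps have norm at most $\kappa=\lceil1+6/\sigma\rceil$.

The cone $SC$ is $\kappa R$-tame, as witnessed by $SU$ and $S^{-T}W$. The image of the given chain contains $SG=G$, and the subroutine carries over to $SC$. Apply Lemma (4.1) to $SC$ with

$$\tilde z=z_B/3,\qquad\tilde e=S^{-T}e/(2\kappa).$$

These vectors have norm at most 1, and $\tilde e^T\tilde z\ge\eta/(12\kappa)$.

If we obtain a facet normal $\tilde w$, then $w=S^T\tilde w$ is as required. If we obtain an extreme vector $\tilde u$ with $\tilde e^T\tilde u\ge\gamma\|\tilde u\|$, then $u=S^{-1}\tilde u$ satisfies

$$e^Tu\ge2\kappa\gamma\|\tilde u\|\ge\gamma\|e\|\|u\|.\qquad∎$$

Lemma (4.2) is useful only if $1/\eta$ is polynomially bounded. Nevertheless, it yields exact separation.

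**(4.3) Lemma.** *There is a fast algorithm which, given a rational $x^*\in\operatorname{lin}C$, either concludes that $x^*\in C$, or finds a facet normal $w$ of $C$ with $w^Tx^*<0$.*

**Proof.** We maintain a list of normalized extreme vectors of $C$, initially empty. Let $x$ be the point nearest to $x^*$ in the cone generated by the list, and put $e=x^*-x$. If $e=0$, then $x^*\in C$.

Otherwise write $x=\sum\lambda_uu$, with linearly independent members $u$ of the list and all $\lambda_u>0$. These vectors $u$ are orthogonal to $e$. Let $\delta$ be an integral power of 2 with $\|e\|\le\delta\le2\|e\|$, and put

$$z=e+\sum\min\{\lambda_u,R^2\delta\}\,u.$$

Then $e^Tz=\|e\|^2$ and $\|z\|\le5DR^2\|e\|$. Apply Lemma (4.2) with $\eta=1/(5DR^2)$.

Suppose that it returns a facet normal $w$ with $w^Tz<0$. For the analysis, scale $w$ so that $w\in W$. Let $F$ be the smallest face containing all $u$ with $\lambda_u\ge R^2\delta$. If $w$ were not orthogonal to $F$, Lemma (2.3)(c) would give $w^Tz\ge-R\delta+R\delta=0$. So $w$ is orthogonal to $F$. As $x^*-z\in F$, we get $w^Tx^*=w^Tz<0$, and we are done.

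Suppose that it returns an extreme vector $u$ with $e^Tu\ge\gamma\|e\|\|u\|$. Normalize $u$, add it to the list, and repeat. The new cone contains the half-line $x+\mathbf R_+u$. So the new value of $\|e\|^2$ is at most $1-\gamma^2$ times the old one.

At every stage, $x$ is the orthogonal projection of $x^*$ onto the span of at most $D$ normalized extreme vectors. Hence the length of $e$ is bounded by a fixed polynomial in the data. So a non-zero $\|e\|$ is at least $2^{-\ell}$, for some polynomially bounded $\ell$, and the process ends after polynomially many iterations. ∎

**Proof of Theorem (1.1).** We describe a recursive procedure. Its input consists of faces $F\subseteq F'$ of $K$, a maximal chain between them, and a vector $x\in\mathbf Q^N$. It solves the strong separation problem for $F'+\operatorname{lin}F$.

If $x\notin\operatorname{lin}F'$, an equation of $\operatorname{lin}F'$ separates. Otherwise use Theorem (2.2), with $M=NR$, to find a vector $\bar x$ of length $T^{O(1)}$ which has the same sign as $x$ on every $\alpha\in\mathcal A$. Since $\operatorname{lin}F'$ is defined by equations $\alpha^Tx=0$ with $\alpha\in\mathcal A$, we have $\bar x\in\operatorname{lin}F'$.

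Let $C=F'/F$ and $D=\dim C$, and let $x^*$ be the projection of $\bar x$ onto $\operatorname{lin}C$. On $\operatorname{lin}F'$, each facet normal of $C$ agrees with a positive multiple of some $\alpha\in\mathcal A$. Hence it has the same sign on $x^*$ as on $x$. So it suffices to decide whether $x^*\in C$ and, if not, to return a normalized facet normal which is negative on $x^*$.

If $D\le11$, this is done by Lemma (3.2) and linear programming. If $D\ge12$, we use Lemmas (2.4) and (4.3). Each cone for which the subroutine is called has the form $(F_2+\operatorname{lin}F_1)\cap\operatorname{lin}C$. Here $F\subseteq F_1\subseteq F_2\subseteq F'$ are faces of $K$, we have $\dim F_2-\dim F_1\le3D/4$, and a maximal chain from $F_1$ to $F_2$ is known. Such a call is answered recursively.

Because of the initial rounding, the numbers in a call have length $T^{O(1)}$, with an exponent independent of the depth of the recursion. Let $\theta(D)$ be the worst-case expected time after this rounding, for cones of dimension at most $D$. With an absolute constant $c_0$,

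$$\theta(D)\le T^{c_0}\quad(D\le11),\qquad\theta(D)\le T^{c_0}\bigl(1+\theta(\lfloor3D/4\rfloor)\bigr)\quad(D\ge12).$$

Hence $\theta(N)=T^{O(\log n)}$.

The given flag of $P$ provides a maximal chain from $\{0\}$ to $K$. So we can solve the strong separation problem for $K$, and therefore for $P$. The strong optimization problem follows by (2.1)(a). ∎

## 5. Chvátal rank one, packing and covering

A polytope is of *packing type* if it has the form $\{x\mid0\le x\le u,\ Ax\le\beta\}$ with $A\ge0$. It is of *covering type* if it has the form $\{x\mid0\le x\le u,\ Ax\ge\beta\}$ with $A\ge0$. In both cases $u$ is a given integral vector. The matrix $A$ may have exponentially many rows.

**(5.1) Theorem.** *Let $L\subseteq[-T,T]^n$ be a polytope defined by inequalities whose left hand sides have integral coefficients of absolute value at most $T$. Suppose that $L$ is given by a strong separation oracle, and that $L'=L_I\neq\emptyset$. Suppose further that either*

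(a) *$L$ is of packing or covering type, with $u\in[0,T]^n$, or*

(b) *a flag of $L_I$ is given.*

*Then any rational linear function can be maximized over $L\cap\mathbf Z^n$ by a randomized algorithm which never errs, in expected time $T^{O(\log n)}$ times a polynomial in the length of the input.*

**Proof.** Put $\delta(c)=\max\{c^Tx\mid x\in L\}$. Let $\Sigma$ consist of the inequalities

$$c^Tx\le\lfloor\delta(c)\rfloor\qquad(c\in\mathbf Z^n\cap[-nT,nT]^n).\tag{1}$$

We recall the standard argument that $\Sigma$ defines $L'$. Let $c\in\mathbf Z^n$, and let the vertex $v$ maximize $c^Tx$ over $L$. Write $c=\sum\lambda_ia_i$, where $\lambda_i\ge0$ and the $a_i$ are at most $n$ constraint vectors tight at $v$.

The vector $c_0=c-\sum\lfloor\lambda_i\rfloor a_i$ is integral and has entries of absolute value at most $nT$. The vertex $v$ also maximizes $c_0$ and each $a_i$. So

$$\lfloor\delta(c)\rfloor\ge\lfloor\delta(c_0)\rfloor+\sum\lfloor\lambda_i\rfloor\lfloor\delta(a_i)\rfloor.$$

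Hence the inequality for $c$ follows from $\Sigma$.

Thus $L_I=L'$, with the system $\Sigma$, is an $nT$-polytope. Every $y\in L$ satisfies $c^Ty<\lfloor\delta(c)\rfloor+1$ for all $c$, and a hyperplane separating a point from $L$ separates it from $L_I$. So the oracle for $L$ is a rough separation oracle for $L_I$.

Case (b) now follows from Theorem (1.1). In case (a), $L_I$ or $u-L_I$ is down-closed, and Corollary (1.2) applies. ∎

In particular, weighted set packing and set covering problems on $n$ variables, with an explicitly given relaxation of rank one, are solvable in expected time $n^{O(\log n)}$ times a polynomial in the length of the input. The algorithm is told nothing about the cuts which define $L_I$. For example, it finds a maximum weight matching from the degree constraints alone, and Edmonds' theorem enters only in the proof of correctness.

We turn to clutters. Let $\mathscr E$ be a non-empty clutter on an $n$-element set $V$, and let $B(\mathscr E)$ be its blocker. The clutter has the *$\mathbf Q_+$-max flow-min cut property*, or is *ideal*, if the system

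$$0\le x(v)\le1\quad(v\in V),\qquad\sum_{v\in V'}x(v)\ge1\quad(V'\in B(\mathscr E))\tag{2}$$

defines an integral polytope. A *filter oracle* tells whether a given subset of $V$ includes a member of $\mathscr E$. Abdi, Cornuéjols, Guenin and Tunçel [2022] showed that testing idealness needs exponentially many calls to this oracle. Optimizing under the promise of idealness is a special case of our main theorem.

**(5.2) Corollary.** *Given an ideal clutter by a filter oracle, and non-negative rational weights, a member of minimum weight can be found in expected time $n^{O(\log n)}$ times a polynomial in the length of the weights.*

**Proof.** We give a rough separation oracle for (2). A point outside the unit cube is separated by one of the bounds. Let $y$ lie in the cube.

If the support of $y$ includes a member of $\mathscr E$, then it meets every $V'\in B(\mathscr E)$. So each sum in (2) is positive at $y$, and answer (i) is correct. Otherwise the set $Z$ of zero coordinates of $y$ meets every member of $\mathscr E$, and the inequality $\sum_{v\in Z}x(v)\ge1$ separates.

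By Corollary (1.2) we can find a vertex of (2) of minimum weight. Any member of $\mathscr E$ inside its support is optimal, and one is found with $n$ further oracle calls. ∎

For a binary clutter given by a matrix over $GF(2)$, the filter oracle is Gaussian elimination. So the corollary applies to all ideal binary clutters given in this way, without any structural description of them.

## 6. The limits of the method

We show that the tolerance, the flag and the restriction to rank one each play an essential role.

Let $0\le k\le n-2$, and put $h(x)=\sum_ix_i-k$. For a 0–1 vector $v$ with $k+1$ ones, let $P_v$ be the convex hull of $v$ and of all 0–1 vectors with at most $k$ ones. This down-closed polytope is the solution set of

$$0\le x\le1,\qquad h(x)\le x_i\quad(v_i=1),\qquad h(x)\le1-x_i\quad(v_i=0).\tag{1}$$

Indeed, its generators satisfy (1). Conversely, let $x$ satisfy (1), and write $h=h(x)$. If $h\le0$, then $x$ is a convex combination of 0–1 vectors with at most $k$ ones. If $h=1$, then $x=v$. If $0<h<1$, then $(x-hv)/(1-h)$ lies in the unit cube and has coordinate sum $k$. In each case $x\in P_v$.

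**(6.1) Theorem.** *If $a^Ty<b+1$ is replaced by $a^Ty\le b+1$ in the definition of rough separation, then no algorithm solves the strong optimization problem from this oracle alone, even for down-closed 0–1 polytopes with constraint coefficients of absolute value at most 2.*

**Proof.** Let the oracle separate the points which lie outside the unit cube or have $h>1$, and accept all others. An accepted point violates no inequality in (1) by more than 1. So the same oracle is correct for every $P_v$. But the unique maximizer of $\sum x_i$ over $P_v$ is $v$. ∎

The other two limits are conditional on the hardness of the following problem.

(2) *Decoding problem.* We are given integers $T\ge m\ge2$, a non-singular integral $m\times m$ matrix $B$, an integral vector $t$, and an integer $d\ge1$. The number $d$ and all entries of $B$ and $t$ have absolute value at most $T$. It is promised that all non-zero vectors in the lattice $B\mathbf Z^m$ have norm greater than $2m^2d$. Decide whether some $z\in\{0,\dots,T\}^m$ satisfies $\|Bz-t\|_\infty\le d$.

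This is a form of bounded distance decoding with a polynomial gap. Instances with $T$ polynomial in $m$ arise from the learning with errors problem of Regev [2009], when the modulus is a sufficiently large polynomial. That problem is generally assumed to have no quasi-polynomial algorithm.

**(6.2) Theorem.** *The decoding problem reduces, in time polynomial in $T$, to each of the following problems:*

(a) *deciding whether an explicitly given polytope of Chvátal rank at most one, with integral coefficients and with variables bounded by $T$, contains an integral point, where the constraint vectors have entries of absolute value at most $T$;*

(b) *maximizing $\sum x_i$ over the integral points of an explicitly given polytope of packing type in $[0,1]^n$, of Chvátal rank at most two, where $n$ and the integral coefficients are polynomially bounded in $T$.*

**Proof.** (a) Let

$$L_0=\{z\in[0,T]^m\mid\|Bz-t\|_\infty\le d\}.$$

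Let $\lambda$ be the smallest norm of a non-zero vector of $B\mathbf Z^m$. By the transference theorem of Banaszczyk [1993], the dual lattice contains $m$ linearly independent vectors of norm at most $m/\lambda$. Hence it has a basis $s_1,\dots,s_m$ with norms at most $m^{3/2}/\lambda$ (Micciancio and Goldwasser [2002], Lemma 7.1).

The vectors $a_i=B^Ts_i$ form a basis of $\mathbf Z^m$. For $z,z'\in L_0$ we have

$$|a_i^T(z-z')|\le\|s_i\|\cdot2d\sqrt m\le2m^2d/\lambda<1.$$

So the rounded inequalities for $a_i$ and $-a_i$ either contradict each other or fix $a_i^Tz$ at an integer. It follows that $L_0'$ is empty or consists of a single integral point. In both cases $L_0'=(L_0)_I$.

(b) Introduce $n=2mT$ variables $x_{ij},\bar x_{ij}\in[0,1]$, for $1\le i\le m$ and $1\le j\le T$. Write $z_i(x)=\sum_jx_{ij}$. Let $S$ be the polytope defined by

$$x_{ij}+\bar x_{ij}=1,\qquad x_{i1}\ge x_{i2}\ge\dots\ge x_{iT},\qquad z(x)\in L_0.\tag{3}$$

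The integral points of $S$ correspond bijectively to those of $L_0$. Since $x\mapsto z(x)$ is an integral linear map, we also have $z(S')\subseteq L_0'$.

Write (3) as a system of integral inequalities $a_l^Tx\le\beta_l$, and let $M=\max_l(\|a_l\|_1+|\beta_l|)$. Define $h$ as above with $k=mT-1$, summing over all $n$ variables. Put

$$L=\{x\in[0,1]^n\mid h(x)\le1,\ \ a_l^Tx-\beta_l\le M(1-h(x))\text{ for all }l\}.$$

This polytope is of packing type, and its face $h=1$ is $S$. Its integral points are those of $S$, together with all 0–1 vectors with at most $k$ ones. So the maximum of $\sum x_i$ over these points equals $k+1$ precisely when the decoding problem has answer yes.

It remains to bound the rank of $L$. For a face $S$ of a rational polyhedron $L$ one has $L'\cap S=S'$ (Schrijver [1980]). If $L_0'$ is empty, then $h<1$ on $L'$. So $h\le0$ on $L''$, and $L''=L_I$.

Otherwise $L_0'=\{z^*\}$. Let $v$ be the corresponding integral point of $S$, so that $L_I=P_v$. Let $x\in S'$. Then $z(x)=z^*$, so the monotonicity conditions in (3) give $x_{ij}>0$ for $j\le z_i^*$ and $x_{ij}<1$ for $j>z_i^*$. Thus each coordinate of $x$ differs from that of $v$ by less than 1.

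Consequently every inequality of (1) is violated by less than 1 at each point of $L'$ with $h=1$. The same is clear at the points with $h<1$. As $L'$ is compact, rounding shows that $L''$ satisfies (1). Hence $L''=L_I$. ∎

Thus a polynomial algorithm for the general problem considered by Cornuéjols, Lee and Li [2020] would solve the decoding problem in time polynomial in $T$.

For packing problems with polynomially bounded coefficients and variables, the first three levels of Chvátal's hierarchy now compare as follows. Rank zero is solvable in polynomial time, rank one is solvable in expected quasi-polynomial time, and rank two is at least as hard as decoding. We do not know whether rank one, or even the special case in Corollary (5.2), is solvable in polynomial time. Nor do we know how to avoid the random choice in Lemma (4.1).
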